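# Between Min and Max: Distal Orthogonality Becomes Exponentially Expensive at the Geometric Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

A model is distal orthogonal if its parameter gradients at distant inputs are orthogonal. Van Deventer and Bosman showed that a uniformly trainable model of this kind is exponentially large when distance means the largest coordinate difference, and can be small when it means the smallest. These are the two ends of the scale of power means. This paper finds where on that scale the cost changes. For inputs in $[0,1]^n$, the power mean of order $p$, and any fixed threshold $\delta\in(0,1)$, the least number of parameters is $\Theta(n^{1/|p|})$ for $p<0$ and exponential in $n$ for $p\ge0$. For $p<0$ it is asymptotic to $n^{1/|p|}/\delta$ as $\delta\to0$, uniformly in $n$. For the geometric mean and $\delta\le n^{-2}$ it is $(\pi\delta)^{-n}$ up to a factor polynomial in $n$, which is attained by a lookup table with non-convex cells. The proof also determines the Turán constant and the isodiametric constant of the hyperbolic cross $|t_1\cdots t_n|\le1$ up to absolute factors: both are of order $\pi^n/\sqrt n$.

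## 1 Introduction

A neural network trained on tasks in sequence tends to lose what it learned first (McCloskey and Cohen, 1989). Van Deventer and Bosman (2024) trace this to *distal interference*, in which an update at one input changes the output at distant inputs. To first order, the change at $x$ caused by a gradient step at $v$ is proportional to $\nabla_\theta f(x)\cdot\nabla_\theta f(v)$. They therefore ask that this product vanish whenever $d(x,v)>\delta$, and that the gradient itself never vanish.

They treat two choices of $d$. For $\max_i|x_i-v_i|$, exponentially many parameters are necessary. For $\min_i|x_i-v_i|$, their small ABEL-Spline models suffice, but their experiments indicate that the guarantee is too weak. They suggest looking between the two extremes.

The minimum and the maximum are the power means of orders $-\infty$ and $+\infty$. This paper asks for the least number $P_p(n,\delta)$ of parameters when $d$ is the power mean of order $p$ of the coordinate differences. Table 1 gives the answer.

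| Order | Fixed $\delta\in(0,1)$ and $n\to\infty$ | Small $\delta$ |
|---|---|---|
| $-\infty<p<0$ | $\Theta(n^{-1/p})$ | $(1+o(1))\,n^{-1/p}/\delta$, uniformly in $n$ |
| $p=0$ | $e^{\Theta(n)}$ | $n^{\Theta(1)}(\pi\delta)^{-n}$ for $\delta\le n^{-2}$ |
| $p>0$ | $e^{\Theta(n)}$ | at least $(\pi\delta)^{-n}$ |

*Table 1: The value of $P_p(n,\delta)$, from Theorems 12, 14, 15 and 19.*

The exponential bound for the maximum comes from a packing argument: mutually distant inputs have linearly independent gradients. That argument cannot give Table 1. For $p<-1$, and for $p=0$ with $\delta>1/4$, the number of mutually distant inputs is bounded independently of $n$. We instead pass to positive definite functions, following the theory of orthonormal representations of Lovász (1979). Samorodnitsky (1998) and Briët and Zuiddam (2017) obtained exponential bounds of this type for the Hamming distance on $\{0,1\}^n$.

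The reduction leads to Turán's extremal problem, which asks how large $\int g$ can be for a positive definite $g$ with $g(0)=1$ and prescribed support. It is solved for balls (Siegel, 1935; Gorbachev, 2001) and for polytopes that tile by a lattice (Arestov and Berdysheva, 2002). The support relevant here is the hyperbolic cross $|t_1\cdots t_n|\le1$, which is unbounded and not convex. Broucke et al. (2026) study its packing and Delsarte problems on the torus, in connection with Littlewood's conjecture. The general packing bound of Kolountzakis and Révész (2006), applied to the integers of a totally real number field, bounds its Turán constant by the square root of the discriminant. That quantity exceeds $7^n$ for large $n$ (Odlyzko, 1990). Minkowski's cross-polytope gives a lower bound of order $e^n/\sqrt n$. Theorem 18 shows that the true order is $\pi^n/\sqrt n$, which to our knowledge is new.

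Several ingredients are classical. The kernels $|\sin\pi t|^{s-1}$ are those of the $\mathrm{Cos}^\lambda$ transform on the circle (see Ólafsson and Pasquale, 2012), and we treat them as an analytic family in the spirit of Stein (1956). The profile $1/(1+y^2)$ behind our cells is extremal in a conformally invariant bilinear inequality of Chen (2018), whose one-dimensional case is a form of the planar Blaschke–Santaló inequality. Random coverings go back to Rogers (1957).

## 2 Preliminaries

Throughout, $D=[0,1]^n$ and $0<\delta<1$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. A *model with $P$ parameters* is a real function $f(\theta,x)$, where $x\in D$ and $\theta$ ranges over a non-empty open subset of $\mathbb R^P$. It is assumed differentiable in $\theta$ and Borel in $x$. Its parameter gradient is then Borel in $x$, being a limit of difference quotients.

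**Definition 1 (power-mean dissimilarity).** For $u\in[0,\infty)^n$ and real $p\ne0$, let
$$M_p(u)=\Big(\frac1n\sum_i u_i^p\Big)^{1/p},\qquad M_0(u)=\Big(\prod_i u_i\Big)^{1/n},$$
and let $M_{-\infty}=\min$ and $M_\infty=\max$. For $p\le0$ the mean is zero if some $u_i=0$. Put
$$d_p(x,v)=M_p(|x_1-v_1|,\dots,|x_n-v_n|).$$
A pair $x,v$ is *$p$-distal* if $d_p(x,v)>\delta$.

The two properties in the next definition are those of Van Deventer and Bosman (2024), with $d=d_p$.

**Definition 2 (parameter count).** A model is *uniformly trainable* if $\nabla_\theta f(\theta,x)\neq0$ for all $\theta$ and $x$. It is *$p$-distal orthogonal* if $\nabla_\theta f(\theta,x)\cdot\nabla_\theta f(\theta,v)=0$ for every $\theta$ and every $p$-distal pair. The least number of parameters of a model with both properties is $P_p(n,\delta)$.

Power means increase with $p$, so $P_p(n,\delta)$ is non-decreasing in $p$. All lower bounds below use the two properties at a single value of $\theta$.

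**Definition 3 (resolution).** For $0<a<\infty$, let
$$N_{-a}(n,\delta)=\big(1+n(\delta^{-a}-1)\big)^{1/a}.$$
The limiting cases are $N_{-\infty}(n,\delta)=\delta^{-1}$ and $N_0(n,\delta)=\delta^{-n}$.

**Lemma 4.** *Let $-\infty\le p\le0$, $u\in[0,1]^n$ and $N=N_p(n,\delta)$. Then*
$$\min_i u_i\le\frac1N\quad\Longrightarrow\quad M_p(u)\le\delta\quad\Longrightarrow\quad\prod_i u_i\le\frac1N .$$

**Proof.** This is immediate if $p\in\{-\infty,0\}$ or some $u_i=0$. Otherwise write $p=-a$ and $b_i=u_i^{-a}-1\ge0$. The three conditions say, in order, that the three quantities
$$\max_i(1+b_i)\ \le\ 1+\sum_i b_i\ \le\ \prod_i(1+b_i)$$
are at least $N^a$. ∎

## 3 Learning with Smooth Lookup Tables

Every upper bound on $P_p$ in this paper comes from a lookup table whose cells have a suitable shape.

**Proposition 5 (smooth tables).** *Suppose $D$ is covered by $P$ open sets, called cells, none of which contains a $p$-distal pair of points of $D$. Then $P_p(n,\delta)\le P$. The model can be taken linear in $\theta$ and smooth in $x$, with $\|\nabla_\theta f\|_1=1$. A gradient step of any size at $v$ then leaves the output exactly unchanged at every $x$ with $d_p(x,v)>\delta$.*

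**Proof.** Take a smooth partition of unity $\psi_1,\dots,\psi_P$ on $D$ subordinate to the cells, and put $f(\theta,x)=\sum_j\theta_j\psi_j(x)$. The gradient $(\psi_j(x))_j$ is a probability vector. The two points of a $p$-distal pair share no cell, so their outputs depend on disjoint sets of parameters. ∎

**Corollary 6 (slab tables).** *For $-\infty\le p\le0$, one has $P_p(n,\delta)\le N_p(n,\delta)+1$.*

**Proof.** Let $N=N_p(n,\delta)$. Cover $[0,1]$ by $\lfloor N\rfloor+1$ open intervals $I$ of length $1/N$. By Lemma 4, the slabs $\{x:x_1\in I\}$ contain no $p$-distal pair of points of $D$. ∎

**Remark 7.** Expressive power can be added at a multiplicative cost. If $A$ is any uniformly trainable model, then $\sum_j\psi_j(x)A(\theta^{(j)},x)$ is uniformly trainable and $p$-distal orthogonal. It represents every function that $A$ does, with $P$ times as many parameters.

## 4 Limits of Power-Mean Distal Orthogonal Models

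### 4.1 The Packing Argument

**Proposition 8.** *Suppose that $p<-1$, or that $p=0$ and $\delta>1/4$. Then the size $K$ of a set of pairwise $p$-distal points of $D$ is bounded independently of $n$.*

**Proof.** The case $p=-\infty$ is clear. Let $p=-a<-1$ and $K\ge2$. The $K-1$ consecutive gaps between $K$ numbers $t_j\in[0,1]$ sum to at most one. By convexity, $\sum_{j<k}|t_j-t_k|^{-a}\ge(K-1)^{a+1}$. Averaging over the coordinates gives $\binom K2\delta^{-a}>(K-1)^{a+1}$, and hence $K<1+\delta^{-a/(a-1)}$.

For $p=0$, there is a coordinate in which the geometric mean of the $\binom K2$ pairwise differences exceeds $\delta$. The largest possible value of this mean tends to $1/4$ as $K\to\infty$, this being the transfinite diameter of $[0,1]$ (Ransford, 1995). ∎

### 4.2 Positive Definite Functions on a Hyperbolic Cross

Let $\mathbb T=\mathbb R/\mathbb Z$. For $t\in\mathbb T^n$ and $m\in\mathbb Z$, define
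$$\sigma(t)=\prod_{i=1}^n|\sin\pi t_i|,\qquad B_m(s)=\prod_{j=1}^{|m|}\frac{2j-1-s}{2j-1+s}.$$
Each $B_m$ is holomorphic and bounded by one on $\operatorname{Re}s\ge0$. Moreover $B_0=1$, and $B_m(1)=0$ for $m\neq0$.

**Lemma 9.** *For real $s\ge1$, let $k_s$ be the probability density on $\mathbb T$ proportional to $|\sin\pi t|^{s-1}$. Its $m$th Fourier coefficient is $B_m(s)$, and $k_s(t)\le s|\sin\pi t|^{s-1}$.*

**Proof.** Put $I_j=\int_0^1(\sin\pi t)^{s-1}\cos(2\pi jt)\,dt$. The function $(\sin\pi t)^s\cos((2j-1)\pi t)$ vanishes at $0$ and $1$. Its derivative is
$$\frac\pi2(\sin\pi t)^{s-1}\Big[(2j-1+s)\cos(2\pi jt)-(2j-1-s)\cos(2\pi(j-1)t)\Big].$$
Integration gives $(2j-1+s)I_j=(2j-1-s)I_{j-1}$. Since $k_s$ is even, the first claim follows. The inequality $\sin\pi t\ge2t$ on $[0,\frac12]$ gives $I_0\ge1/s$, which is the second. ∎

The next theorem is the central estimate. A restriction on the support forces a bounded holomorphic function to decay at infinity, and that decay controls its value at $s=1$. We write $\|m\|_0$ for the number of non-zero entries of $m\in\mathbb Z^n$.

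**Theorem 10 (support inequality).** *Let $g(t)=\sum_{m\in\mathbb Z^n}w(m)e^{2\pi i\,m\cdot t}$, where $w\ge0$ and $\sum_m w(m)=1$. Let $0<\varepsilon\le1$, and suppose that $g(t)=0$ whenever $\sigma(t)>\varepsilon$. Then*
$$\text{(a)}\quad w(0)\le\varepsilon,\qquad\qquad\text{(b)}\quad w(0)\le C\varepsilon\sum_m\frac{w(m)}{\sqrt{1+\|m\|_0}}.$$

**Proof.** Define
$$F(s)=\sum_m w(m)\prod_{i=1}^nB_{m_i}(s).$$
The series converges uniformly on $\operatorname{Re}s\ge0$. Thus $F$ is continuous there, holomorphic in the interior, and bounded by one. Also $F(1)=w(0)$. For real $s\ge1$, Lemma 9 and $|g|\le1$ give
$$|F(s)|=\Big|\int_{\mathbb T^n}g(t)\prod_i k_s(t_i)\,dt\Big|\le s^n\varepsilon^{s-1}.$$

Fix $\varepsilon'>\varepsilon$. The function $(\varepsilon')^{-s}F(s)$ grows at most exponentially. It is bounded by one on the imaginary axis, and it is bounded on the positive real axis. By the Phragmén–Lindelöf principle (Theorem 21) it is bounded in each of the two quadrants, and therefore bounded by one in the half-plane. Letting $\varepsilon'\downarrow\varepsilon$ yields
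$$|F(s)|\le\varepsilon^{\operatorname{Re}s}\qquad(\operatorname{Re}s\ge0).\tag{1}$$
Taking $s=1$ proves (a). Part (b) is deduced from (1) in Appendix B. ∎

We pass from gradients to positive definite functions by the tensor squaring of Lovász (1979). Given non-zero vectors $\phi(x)\in\mathbb R^P$, put
$$U(x)=\phi(x)\phi(x)^{\mathsf T}/\|\phi(x)\|_2^2.\tag{2}$$
Then $\operatorname{tr}(U(x)U(v))$ is the squared cosine of the angle between $\phi(x)$ and $\phi(v)$. Any average $\bar U$ of these matrices has trace one, so its Frobenius norm satisfies
$$\|\bar U\|_F^2\ge1/P.\tag{3}$$

**Corollary 11.** *Let $E\subseteq\mathbb T^n$ be a Borel set of measure $|E|>0$, and let $0<\varepsilon\le1$. Suppose $\phi:E\to\mathbb R^P\setminus\{0\}$ is Borel and $\phi(x)\cdot\phi(v)=0$ whenever $\sigma(x-v)>\varepsilon$. Then $P\ge|E|/\varepsilon$.*

**Proof.** Extend $U$ by zero outside $E$, and put
$$g(t)=\frac1{|E|}\int_{\mathbb T^n}\operatorname{tr}\big(U(x+t)U(x)\big)\,dx.$$
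This function is continuous and vanishes where $\sigma>\varepsilon$. Its Fourier coefficients are $w(m)=\|\widehat U(m)\|_F^2/|E|$, which sum to one by Parseval's identity. By (3), $w(0)\ge|E|/P$. Now apply Theorem 10(a). ∎

### 4.3 The Threshold

**Theorem 12.** *For every $-\infty\le p\le0$, every $n\ge1$ and every $\delta<1/\pi$,*
$$N_p(n,\pi\delta)\ \le\ P_p(n,\delta)\ \le\ N_p(n,\delta)+1.$$

**Proof.** The upper bound is Corollary 6. For the lower bound, identify $\mathbb T^n$ with $[0,1)^n$, and let $\phi(x)=\nabla_\theta f(\theta,x)$ for a fixed $\theta$. Suppose $\sigma(x-v)>1/N_p(n,\pi\delta)$. By Lemma 4, the power mean of the numbers $|\sin\pi(x_i-v_i)|$ exceeds $\pi\delta$. Since $|\sin\pi t|\le\pi|t|$, the pair $x,v$ is $p$-distal. Corollary 11 with $E=\mathbb T^n$ completes the proof. ∎

**Remark 13.** For periodic inputs, the natural coordinate difference is the normalised chord length $|\sin\pi(x_i-v_i)|$. The same proof then gives the lower bound $N_p(n,\delta)$, and slabs of width $1/(\pi N_p(n,\delta))$ give the upper bound $\pi N_p(n,\delta)+1$. On the torus, the parameter count is therefore determined up to an absolute factor for all $n$, all $p\le0$ and all $\delta\in(0,1)$.

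On the cube, the restriction $\delta<1/\pi$ does not affect the order of growth.

**Theorem 14 (threshold at the geometric mean).** *Fix $\delta\in(0,1)$ and $p$. As $n\to\infty$,*
$$P_p(n,\delta)=\begin{cases}\Theta(n^{1/|p|})&\text{if }-\infty<p<0,\\ e^{\Theta(n)}&\text{if }0\le p\le\infty.\end{cases}$$

**Proof.** For $p<0$ the upper bound is Corollary 6. For every $p$, cubical cells of side $\delta$ give $P_p\le(1+1/\delta)^n$. By monotonicity in $p$, it remains to show that for $p=-a$ with $0\le a<\infty$ there is a $\delta'\in(0,1)$, independent of $n$, such that
$$P_p(n,\delta)\ge\tfrac12N_p(n,\delta').\tag{4}$$

Put $\gamma(u)=(u^{-a}-1)/a$, read as $\log(1/u)$ when $a=0$, with $\gamma(0)=\infty$. This function is non-negative and decreasing on $[0,1]$, and $\gamma(uu')=\gamma(u)+u^{-a}\gamma(u')$. The condition $M_p(u)\le\delta$ is equivalent to $\sum_i\gamma(u_i)\ge n\gamma(\delta)$.

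Choose $\eta\in(0,\frac12)$ with $\gamma(1-\eta)\le\gamma(\delta)/3$, and put $\kappa=\eta/\pi$. Then choose $\beta\in(0,\frac14)$ with $8\beta\gamma(\kappa)\le\gamma(\delta)/3$. Define $\tau:[0,1)\to[0,1]$ by
$$\tau(t)=\eta t+(1-\eta)\mathbf 1\{t\ge\tfrac12\}.$$
This map sends the two halves of $[0,1)$ to the two ends of the interval. Call $t$ *marginal* if it is within $\beta$ of $\{0,\frac12,1\}$. Let $E$ consist of the points of $[0,1)^n$ with at most $8\beta n$ marginal coordinates. Markov's inequality gives $|E|\ge\frac12$.

Take $t,t'\in[0,1)$, and write $u=|\sin\pi(t-t')|$ and $\Delta=|\tau(t)-\tau(t')|$. Three facts hold.

1. Always $\Delta\ge\kappa u$, so $\gamma(\Delta)\le\gamma(\kappa)+\kappa^{-a}\gamma(u)$.
2. If $t,t'$ lie in different halves, then $\Delta\ge1-\eta$.
3. If they lie in the same half and $t$ is not marginal, then $u\le\cos\pi\beta$.

With $\Lambda=\kappa^{-a}+\gamma(\kappa)/\gamma(\cos\pi\beta)$, it follows in every case that
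$$\gamma(\Delta)\le\tfrac13\gamma(\delta)+\gamma(\kappa)\mathbf 1\{t\text{ is marginal}\}+\Lambda\gamma(u).$$

Apply $\tau$ coordinatewise, and suppose $x,v\in E$ satisfy $d_p(\tau(x),\tau(v))\le\delta$. Summing the last inequality over the coordinates gives
$$\sum_i\gamma\big(|\sin\pi(x_i-v_i)|\big)\ge\frac{n\gamma(\delta)}{3\Lambda}=n\gamma(\delta'),$$
where the equality defines $\delta'\in(0,1)$. By Lemma 4, $\sigma(x-v)\le1/N_p(n,\delta')$. Thus Corollary 11 applies to $\phi(x)=\nabla_\theta f(\theta,\tau(x))$ on $E$, and gives (4). ∎

## 5 Nearly Optimal Models

The two sides of Theorem 12 differ by a factor $\pi$ in the threshold. This section shows that, for small $\delta$, the upper bound is the accurate one when $p<0$ and the lower bound is the accurate one when $p=0$.

### 5.1 Slab Tables

Below the geometric mean, no differentiable model is appreciably smaller than a table that reads one coordinate.

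**Theorem 15.** *For every fixed $-\infty<p<0$,*
$$\lim_{\delta\to0}\ \sup_{n\ge1}\ \left|\frac{P_p(n,\delta)}{n^{1/|p|}/\delta}-1\right|=0.$$

The proof, in Appendix C, replaces the kernels $k_s$ by a polynomial family of matrices with zero diagonal.

### 5.2 Cauchy Cells

At $p=0$, slabs and cubes both give tables with about $\delta^{-n}$ cells. A different shape does exponentially better.

**Definition 16 (Cauchy cell).** The Cauchy cell with centre $u\in\mathbb R^n$ and scale $\lambda>0$ is
$$\mathcal C(u,\lambda)=\Big\{x\in\mathbb R^n:\ \prod_{i=1}^n\Big(1+\frac{(x_i-u_i)^2}{\lambda^2}\Big)<4^n\Big\}.$$

Write $S(y)=\sum_i\log(1+y_i^2)$. Let $Y$ have independent standard Cauchy coordinates, so that its density is $\pi^{-n}e^{-S(y)}$. We use the classical integral
$$\mathbb E\log(1+r^2Y_1^2)=2\log(1+r)\qquad(r\ge0),\tag{5}$$
which can be checked by differentiating in $r$. In particular, $\log(1+Y_1^2)$ has mean $\log4$. It also has finite variance and a positive density on $(0,\infty)$. The event
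$$\mathcal E=\{n\log4-2\le S(Y)<n\log4-1\}$$
therefore has positive probability for every $n\ge1$. The local limit theorem (Theorem 23), applied to sums of $n$ and of $n-1$ terms, gives
$$\Pr(\mathcal E)\ge c/\sqrt n,\qquad\Pr(\mathcal E\mid Y_1)\le C/\sqrt n.\tag{6}$$

**Proposition 17.** *Any two points of $\mathcal C(u,\lambda)$ satisfy $d_0(x,v)<4\lambda$. The volume of the cell is at least $c(4\pi\lambda)^n/\sqrt n$.*

**Proof.** We may take $u=0$ and $\lambda=1$. The identity
$$(1+x_i^2)(1+v_i^2)=(x_i-v_i)^2+(1+x_iv_i)^2$$
gives $\prod_i|x_i-v_i|<4^n$. The volume is
$$\pi^n\,\mathbb E\big[e^{S(Y)}\mathbf 1\{S(Y)<n\log4\}\big]\ge e^{-2}(4\pi)^n\Pr(\mathcal E),$$
and (6) applies. ∎

These cells are the largest possible up to an absolute factor, even among positive definite functions. Let $V_n$ be the supremum of the volumes of measurable sets $A\subset\mathbb R^n$ with $\prod_i|x_i-v_i|\le1$ for all $x,v\in A$. Let $\mathcal T_n$ be the supremum of $\int g$ over continuous, compactly supported, positive definite functions $g$ on $\mathbb R^n$ that satisfy $g(0)=1$ and vanish where $\prod_i|t_i|>1$.

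**Theorem 18 (isodiametric and Turán constants of the hyperbolic cross).** *For all $n\ge1$,*
$$c\,\frac{\pi^n}{\sqrt n}\ \le\ V_n\ \le\ \mathcal T_n\ \le\ C\,\frac{\pi^n}{\sqrt n}.$$

**Proof.** The first inequality is Proposition 17 with $\lambda=1/4$. For the second it suffices to consider bounded sets $A$ of positive volume. The function $g(t)=|A\cap(A+t)|/|A|$ is then admissible and has integral $|A|$.

For the third, take an admissible $g$, and choose $L>\pi$ so large that its support lies in $(-L/2,L/2)^n$. Regard $g_L(t)=g(Lt)$, for $t\in[-\frac12,\frac12]^n$, as a continuous function on $\mathbb T^n$. Its Fourier coefficients $w(m)=L^{-n}\widehat g(m/L)$ are non-negative, so they sum to $g_L(0)=1$. It vanishes where $\sigma(t)>(\pi/L)^n$. For each $i$,
$$\sum_{m:\,m_i=0}w(m)=\int_{-1/2}^{1/2}g_L(re_i)\,dr\longrightarrow0\qquad(L\to\infty).$$
Hence the total weight of the frequencies with $\|m\|_0<n$ tends to zero. Theorem 10(b) gives
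$$L^{-n}\int g\le C(\pi/L)^n\big(n^{-1/2}+o(1)\big).$$
Multiply by $L^n$ and let $L\to\infty$. ∎

**Theorem 19 (parameter count at the geometric mean).** *For all $n\ge1$ and $\delta\in(0,1)$,*
$$\frac{c\sqrt n}{(\pi\delta)^n}\ \le\ P_0(n,\delta)\ \le\ \frac{Cn^{3/2}\log(2n)\,e^{Cn\sqrt\delta}}{(\pi\delta)^n}.$$

**Proof.** Form the matrices (2) from the gradients of a uniformly trainable, $0$-distal orthogonal model with $P$ parameters. Extend them by zero outside $D$. The function
$$g(t)=\int_{\mathbb R^n}\operatorname{tr}\big(U(x+\delta t)U(x)\big)\,dx$$
is admissible for $\mathcal T_n$. By (3),
$$\int g=\delta^{-n}\Big\|\int_DU\Big\|_F^2\ge\frac{\delta^{-n}}P.$$
The lower bound now follows from Theorem 18. The upper bound follows from Proposition 5 and the covering by Cauchy cells constructed in Appendix D. ∎

**Remark 20.** Convex cells cannot achieve the base $\pi$. Let $A$ be convex with $A-A$ contained in the hyperbolic cross. In each orthant, a hyperplane separates $A-A$ from the convex region $\prod_i|t_i|>1$. The part of $A-A$ in that orthant therefore has volume at most $n^n/n!$, the volume cut off by a tangent hyperplane. The Brunn–Minkowski inequality gives $|A|\le2^{-n}|A-A|\le n^n/n!\le e^n$. Any table with convex cells thus needs at least $(e\delta)^{-n}$ of them.

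## 6 Conclusions

On the scale of power means, the cost of distal orthogonality changes from polynomial to exponential exactly at the geometric mean, whatever the threshold. Every polynomial degree occurs on the way: the cost is linear in $n$ for the harmonic mean, quadratic at $p=-1/2$, and of degree $k$ at $p=-1/k$.

The affordable part of the scale offers nothing beyond min-distal orthogonality at a finer resolution. By Lemma 4, an ABEL-Spline with partition number $z\ge N_p(n,\delta)$ is already $p$-distal orthogonal. By Theorem 15, for small $\delta$ no architecture is appreciably smaller than a one-coordinate table at that resolution. At the geometric mean the shape of the cells does matter, and Cauchy cells save a factor of about $\pi^n$ over a grid.

Some questions remain. At $p=0$ the two bounds differ by a factor of order $n\log n$ when $\delta\le n^{-2}$. For fixed $\delta$ they determine $n^{-1}\log P_0$ asymptotically only to within $O(\sqrt\delta)$. We have not determined the best base for $p>0$. Finally, the results concern exact orthogonality. They do not settle the broader conjecture of Van Deventer and Bosman that continual learning with models of polynomial size requires augmentation.

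## Appendix A. Standard Theorems

**Theorem 21 (Phragmén–Lindelöf and Poisson; see Levin, 1996).** *Let $G$ be holomorphic in an open quadrant and continuous on its closure. If $|G(s)|\le Ae^{B|s|}$ for some constants $A,B$, and $G$ is bounded on both edges, then $G$ is bounded.*

*If $G$ is bounded and holomorphic on $\operatorname{Re}s>0$ and continuous up to the boundary, then $|G(s)|\le\sup_{t\in\mathbb R}|G(it)|$ and*
$$G(1)=\int_{\mathbb R}\frac{G(it)}{\pi(1+t^2)}\,dt.$$

**Theorem 22 (van der Corput; Stein, 1993, Chapter VIII).** *Let $\Phi$ be real and smooth on a compact interval $I$, with $|\Phi''|\ge\mu>0$. For every smooth $\omega$,*
$$\Big|\int_Ie^{i\Phi}\omega\Big|\le C\mu^{-1/2}\Big(\sup_I|\omega|+\int_I|\omega'|\Big).$$

**Theorem 23 (local limit theorem; Stone, 1965).** *Let $S_n$ be a sum of $n$ independent copies of a non-lattice random variable with mean $\mu$ and variance $\varsigma^2\in(0,\infty)$. Uniformly in $y\in\mathbb R$, as $n\to\infty$,*
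$$\varsigma\sqrt{2\pi n}\,\Pr\big(S_n-n\mu\in[y,y+1)\big)=e^{-y^2/(2\varsigma^2n)}+o(1).$$

## Appendix B. The Refined Support Inequality

**Proof of Theorem 10(b).** By (1), the function
$$G(s)=\frac{4s}{(1+s)^2}\,\varepsilon^{-s}F(s)$$
is bounded on the right half-plane, and $G(1)=w(0)$. Apply the Poisson formula and interchange sum and integral by absolute convergence. This gives
$$\frac{w(0)}\varepsilon=\sum_m w(m)\int_{\mathbb R}e^{i\Phi_m(t)}\omega(t)\,dt,\tag{7}$$
where the left side is $G(1)=\varepsilon^{-1}F(1)$ with its normalising factor written out, and
$$\omega(t)=\frac{4it}{\pi(1+it)^2(1+t^2)},\qquad\Phi_m(t)=t\log\frac1\varepsilon-2\sum_{k=1}^n\sum_{j=1}^{|m_k|}\arctan\frac t{2j-1}.$$

Let $t>0$ and put $\rho(t)=4t/(1+t^2)^2$. Keeping only the terms with $j=1$ gives
$$\Phi_m''(t)=\sum_{k=1}^n\sum_{j=1}^{|m_k|}\frac{4(2j-1)t}{((2j-1)^2+t^2)^2}\ge\|m\|_0\,\rho(t).$$
Also $|\omega|=\rho/\pi$, and logarithmic differentiation gives $|\omega'(t)|\le5|\omega(t)|/t$.

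On the interval $[2^\ell,2^{\ell+1}]$, with $\ell\in\mathbb Z$, the function $\rho$ is within absolute factors of $\rho_\ell=\min(2^\ell,2^{-3\ell})$. For $m\ne0$, Theorem 22 bounds the integral over this interval by $C(\rho_\ell/\|m\|_0)^{1/2}$. These bounds are summable over $\ell$. The integral over $t<0$ is the complex conjugate of the integral over $t>0$. For $m=0$, use $\int|\omega|\le C$. Each integral in (7) is therefore at most $C(1+\|m\|_0)^{-1/2}$ in modulus. ∎

## Appendix C. Slab Tables Are Asymptotically Optimal

**Proof of Theorem 15.** Write $p=-a$ and $R=n^{1/a}/\delta$. Since $N_p(n,\delta)\le R$, Corollary 6 gives $P_p\le R+1$. Since $R\ge1/\delta$, estimates that hold as $R\to\infty$ hold uniformly in $n$ as $\delta\to0$.

*A set of test inputs.* Fix $\eta\in(0,\frac18)$ and put
$$h=\lfloor\tfrac23\log_2R\rfloor,\qquad L=2^{h+2},\qquad b=\Big\lfloor\frac{(1-4\eta)R}{(1+\eta)L}\Big\rfloor,\qquad Q=Lb.$$
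Then $L=\Theta(R^{2/3})$ and $Q=(1+o(1))\frac{1-4\eta}{1+\eta}R$. For small $\delta$ we have $h\ge1$ and $b\ge2$.

Arrange $Q$ points from left to right in four *groups*, each consisting of $2^h$ *clusters* of $b$ points. The gap between consecutive points is $(1+\eta)/R$ inside a cluster, $\eta/L$ between clusters of one group, and $\eta$ between groups. The total length is at most $Q(1+\eta)/R+4\eta\le1$. The points thus form a set $X\subset[0,1]$.

Give a pair of distinct points of $X$ weight $h$ if they share a cluster, weight $1$ if they share only a group, and weight $0$ otherwise. Suppose $x,v\in X^n$ differ in every coordinate and have total weight less than $2h$. At most one coordinate pair shares a cluster, and fewer than $2h$ share only a group. Hence
$$R^{-a}\sum_i|x_i-v_i|^{-a}\le(1+\eta)^{-a}+2h\Big(\frac L{\eta R}\Big)^a+\Big(\frac\delta\eta\Big)^a.$$
For fixed $a$ and $\eta$, the middle term is $O(R^{-a/3}\log R)$. The right side is therefore less than one for all sufficiently small $\delta$, independently of $n$. As $R^a=n\delta^{-a}$, every such pair $x,v$ is $p$-distal.

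*A family of matrices.* Let $W_0,W_1,W_2$ be the transition matrices on $X$ that move to a uniformly random point in another group, in another cluster of the same group, and elsewhere in the same cluster, respectively. Decompose $\mathbb R^X$ orthogonally into four spaces:

- $H_0$, the constant functions;
- $H_1$, the functions constant on groups with total sum zero;
- $H_2$, the functions constant on clusters with sum zero on each group;
- $H_3$, the functions with sum zero on each cluster.

The three matrices act on these spaces by the following scalars.

| | $H_0$ | $H_1$ | $H_2$ | $H_3$ |
|---|---|---|---|---|
| $W_0$ | $1$ | $-1/3$ | $0$ | $0$ |
| $W_1$ | $1$ | $1$ | $-1/(2^h-1)$ | $0$ |
| $W_2$ | $1$ | $1$ | $1$ | $-1/(b-1)$ |

For complex $\zeta$, define
$$W(\zeta)=\Big(1-\frac\zeta2\Big)W_0+\Big(\frac\zeta2-\frac{\zeta^h}4\Big)W_1+\frac{\zeta^h}4W_2.$$
Its diagonal is zero, and its entry at a pair of weight $k$ is divisible by $\zeta^k$. Its eigenvalues on $H_0,\dots,H_3$ are
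$$\mu_0=1,\qquad\mu_1=\frac{2\zeta-1}3,\qquad\mu_2=\frac{(2\zeta)^h-2\zeta}{4(2^h-1)},\qquad\mu_3=-\frac{\zeta^h}{4(b-1)}.$$
All four have modulus at most one for $|\zeta|\le1$. At $\zeta=\frac12$ they equal $1$, $0$, $0$ and $-1/(Q-L)$.

*The lower bound.* Form the matrices (2) from the gradients of a uniformly trainable, $p$-distal orthogonal model with $P$ parameters. The matrix
$$\Gamma_{xv}=Q^{-n}\operatorname{tr}(U(x)U(v)),\qquad x,v\in X^n,$$
is positive semidefinite with trace one. For $j\in\{0,1,2,3\}^n$, let $w(j)$ be the trace of $\Gamma$ times the orthogonal projection onto $H_{j_1}\otimes\dots\otimes H_{j_n}$. Then $w\ge0$ and $\sum_jw(j)=1$. By (3), $w(0)\ge1/P$. Consider the polynomial
$$F(\zeta)=\sum_{x,v\in X^n}\Gamma_{xv}\prod_iW(\zeta)_{x_iv_i}=\sum_jw(j)\prod_i\mu_{j_i}(\zeta).$$

In the first sum, a term vanishes if some $x_i=v_i$. Otherwise it vanishes if the total weight is less than $2h$, since then $\Gamma_{xv}=0$. So $F$ is divisible by $\zeta^{2h}$. The second sum shows that $|F|\le1$ on the unit disc, and the Schwarz lemma gives $|F(\frac12)|\le4^{-h}=16/L^2$. The second sum also shows that $F(\frac12)\ge w(0)-1/(Q-L)$. Consequently
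$$\frac1P\le\frac1{Q-L}+\frac{16}{L^2}=\frac{1+o(1)}Q.$$
Thus $P\ge(1-o(1))\frac{1-4\eta}{1+\eta}R$, uniformly in $n$. Since $\eta$ can be arbitrarily small, the theorem follows. ∎

## Appendix D. Covering the Cube by Cauchy Cells

**Proof of the upper bound in Theorem 19.** Put $\lambda=\delta/4$ and $r=\sqrt\lambda$. By Proposition 17, a cell $\mathcal C(u,\lambda)$ contains no $0$-distal pair. Draw the coordinates of the centre $u$ independently from the probability density
$$\nu(t)=\frac1{1+\pi r}\Big(1+\frac{\operatorname{dist}(t,[0,1])^2}{r^2}\Big)^{-1}.$$
For $t\in[0,1]$ and $y\in\mathbb R$, this density satisfies
$$\nu(t+\lambda y)\ge(1+\pi r)^{-1}(1+r^2y^2)^{-1}.$$

Say that $u$ *captures* $x\in D$ if $S((u-x)/\lambda)<n\log4-1$. The substitution $u=x+\lambda y$ shows that the probability of capture is at least
$$e^{-2}(4\pi\lambda)^n(1+\pi r)^{-n}\,\Pr(\mathcal E)\ \mathbb E\Big[\prod_i(1+r^2Y_i^2)^{-1}\ \Big|\ \mathcal E\Big].$$
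By (6), the conditional density of each $Y_i$ given $\mathcal E$ is at most $C$ times the Cauchy density. By (5), it follows that $\mathbb E[\log(1+r^2Y_i^2)\mid\mathcal E]\le Cr$. Jensen's inequality then bounds the conditional expectation of the product below by $e^{-Cnr}$. Every $x\in D$ is therefore captured with probability at least
$$q=c\,n^{-1/2}(\pi\delta)^ne^{-Cn\sqrt\delta}.$$

Choose a grid in $D$ with at most $Z=(8n/\delta)^n$ points such that every point of $D$ is within $\ell_1$-distance $\lambda$ of the grid. Draw $J=\lfloor q^{-1}\log Z\rfloor+1$ independent centres. The expected number of uncaptured grid points is at most $Ze^{-qJ}<1$, so some choice of centres captures them all. The function $S$ is $1$-Lipschitz for the $\ell_1$-norm, so the corresponding cells cover $D$. Their number is at most
$$Cn^{3/2}\log(8n/\delta)\,e^{Cn\sqrt\delta}(\pi\delta)^{-n}.$$

This is the required bound when $\delta\ge1/(4n^2)$. For smaller $\delta$, choose an integer $k$ with $1/(4n^2)\le k\delta\le1/(2n^2)$. Divide $D$ into $k^n$ equal subcubes, and cover each by a copy, scaled by $1/k$, of the covering for threshold $k\delta$. The scaled cells contain no $0$-distal pair at threshold $\delta$. Their total number is at most
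$$k^n\cdot Cn^{3/2}\log(2n)(\pi k\delta)^{-n}=Cn^{3/2}\log(2n)(\pi\delta)^{-n}.\qquad∎$$

---

*Correction to Appendix B.* In the first sentence of the proof, "$G(1)=w(0)$" should read "$G(1)=w(0)/\varepsilon$". Equation (7) and the rest of the proof use the correct value.
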